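# DEPTH WITH FULL MEMORY: TWO-POLE CLUSTERING IN THE ATTENTION RESIDUAL RECURRENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a network with Attention Residuals, each layer uses its own query to reweight all earlier outputs according to their content. Clustering at the two leading eigenvectors of the value matrix is known for a continuous surrogate, whose depth weights are prescribed and close into an ordinary differential equation. We prove it for the discrete recurrence itself, with content-derived keys and one causal head. With a shared depth query, almost every input clusters. With a different query at every layer, the state is the whole history. For nonresonant matrices, we prove clustering for almost every input and almost every bounded query sequence with increments at most $c/n$ at depth $n$, where $c$ is small. The order $1/n$ is sharp: for a large constant, a token can alternate between the hemispheres forever on an open set of inputs. We obtain the limiting lengths and a power-law rate. Neither clustering result needs the radial condition that previously forced full-rank scores of size at least $\log N$ for $N$ tokens.

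## 1 INTRODUCTION

Attention Residuals (Kimi Team, 2026) form the input of a layer by softmax attention over the embedding and all earlier outputs. The weight of a stored output depends on its content and on the layer that reads it. Thus a late layer can retrieve a representation that the intervening layers ignored.

For additive residual connections, tokens are known to cluster in many regimes (Geshkovski et al., 2023; Abella et al., 2025). Karagodin et al. (2024) conjectured that causal attention with distinct positive value eigenvalues sends almost every input to the two leading unit eigenvectors. Nguyen et al. (2026) obtained positive results for block-diagonal scores, and Yi (2026) disproved the conjecture for general scores.

The closest work is Anonymous (2026, Theorem 5.1), which proves two-pole clustering for a continuous model of Attention Residuals. There the depth weights do not depend on the input, all stored outputs are reweighted by a common factor, and a radial condition keeps tokens away from the origin. That paper does not decide whether the network itself clusters at infinite depth. We answer this question with three results.

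- **Clustering of the recurrence (Theorem 5.1).** Almost every input clusters, for every shared query and, under a nonresonance assumption, for almost every slowly varying query sequence. If the radial forcing is positive, rapidly varying queries of small amplitude are also allowed.
- **A larger class of matrices (Theorems 5.1 and 5.2).** Weak scores, low-rank scores and anisotropic scores are covered. The continuous version contains the theorem of Anonymous (2026).
- **Failure under faster variation (Theorem 5.3).** Bounded queries with increments $O(1/n)$ can prevent convergence, robustly in both inputs and queries.

The main difficulty is to exclude unstable equilibria. Earlier proofs pull a null set back through an invertible flow. With depth-dependent queries, the inputs parametrize a finite-dimensional family in an infinite-dimensional space of histories, and this family might lie inside a stable manifold. We rule this out by continuing one late query analytically to infinity, where its layer reads the initial embedding again.

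## 2 Background

**Causal attention.** There are $N$ tokens in $\mathbb R^d$, $d\ge2$, and $e=e_1$. Write $\hat v=v/|v|$, $P_x=I-xx^\top$ and $v_\perp=P_ev$. We set $\hat0=e$, so that every discrete trajectory is defined. With score matrix $A=Q^\top K/\sqrt d$ and unit vectors $X=(x_1,\dots,x_N)$, the layer output is

$$F_i(X)=\sum_{j\le i}p_{ij}Vx_j,\qquad p_{ij}=\frac{e^{\langle x_i,Ax_j\rangle}}{\sum_{k\le i}e^{\langle x_i,Ax_k\rangle}}.$$

**Attention over depth.** Given nonzero embeddings $U=(u_1,\dots,u_N)$ and depth queries $w_n\in\mathbb R^d$, put $v_i^0=u_i$ and

$$Y_i^n(w)=\sum_{m=0}^ne^{\langle w,\hat v_i^m\rangle}v_i^m,\qquad z_i^n=\frac{Y_i^n(w_n)}{\sum_{m=0}^ne^{\langle w_n,\hat v_i^m\rangle}},\qquad x_i^n=\hat z_i^n,\qquad v_i^{n+1}=F_i(X^n).\tag{1}$$

This is the Full Attention Residual recurrence, with the scale of the RMS-normalized keys absorbed into $w_n$. We call the $v_i^m$ *sources*. The choice $w_n\equiv0$ gives the directions of an ordinary pre-normalized residual stream.

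**The continuous surrogate.** Anonymous (2026) studies

$$\dot z_i=\gamma_i(t)\big(F_i(X)-z_i\big),\qquad x_i=\hat z_i,\qquad z_i(0)=u_i,\tag{2}$$

where the $\gamma_i>0$ are prescribed continuous rates with infinite integrals. Solutions are considered while all $z_i\ne0$. That paper takes $V$ as in Assumption 1(a) below and $A=a\oplus(bI+S)$, with $S$ skew-symmetric, $a>0$ and $b<a+\frac12$. It also requires

$$\eta:=\lambda_d-\lambda_1\sqrt{(2\log N+4\|A-aI\|)/a}>0.\tag{3}$$

Condition (3) forces $a>2\log N$ and makes $A$ invertible. By Lemma 4.1 of that paper, it implies

$$\eta_*:=\min_{i,X}\langle x_i,F_i(X)\rangle>0.$$

Related work is discussed in Appendix B.

## 3 Limiting dynamics of one token

### 3.1 Assumptions

For integers $k,l\ge0$ with $k+l<N$, set $\Lambda(k,l)=\lambda_1(1+k-le^{-2a})$. The first assumption holds throughout.

**Assumption 1.**

*(a) $V=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda:=\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$.*

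*(b) $A=a\oplus B$, where $a\ge0$ and $\langle\omega,B\omega\rangle<(3a+1)/2$ for every unit vector $\omega\perp e$.*

*(c) No $\Lambda(k,l)$ is zero.*

The hypotheses of Anonymous (2026) imply Assumption 1. For any $N$, parts (b) and (c) also hold for $A=aI$ and $A=aee^\top$, for all but finitely many $a>0$. The constant in (b) is the threshold found by Yi (2026) for two tokens in the plane. Above it, the spherical flow has off-axis sinks for suitable $V$.

The second assumption is used only for depth-dependent queries.

**Assumption 2 (Nonresonance).** *The $\lambda_j$ are distinct, and no $\Lambda(k,l)$ belongs to $\{\lambda_2,\dots,\lambda_d\}$.*

For fixed $V$ and $N$, the last requirement excludes finitely many $a$.

### 3.2 The limiting field

Freeze $n_+$ predecessors of a token at $e$ and the remaining $n_-$ at $-e$. For the first token, $n_\pm=0$. With $q=\langle x,e\rangle$, the output becomes

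$$\bar F(x)=\alpha(x)\big(Vx+g(x)e\big),\qquad g(x)=\lambda h(q)e^{-\langle x,Ax\rangle},\qquad h(q)=n_+e^{aq}-n_-e^{-aq},$$

where $\alpha>0$ is the self-attention weight. For $s=\pm1$ put $\Lambda^s=\Lambda(n_s,n_{-s})$, so that $\bar F(se)=\alpha(se)\Lambda^s\,se$.

Let $\mathcal E$ be the zero set of $f(x)=P_x\bar F(x)$ on the sphere, and let $\mathcal E^+\subset\mathcal E$ be the part where $\langle x,\bar F(x)\rangle>0$. Each $x\in\mathcal E^+$ is a fixed point of $\bar F/|\bar F|$. Denote the derivative there by $J(x)$.

**Lemma 3.1.**

*(i) $\mathcal E$ is the disjoint union of $\{e,-e\}$ and a compact, possibly empty, set $\mathcal M\subset\mathcal E^+$. It contains every chain recurrent point of $f$.*

*(ii) Each $J(x)$ has positive real spectrum. At a pole in $\mathcal E^+$, $J(se)=V|_{e^\perp}/\Lambda^s$. On $\mathcal M$, $J$ has an eigenvalue greater than $1$. For some $\kappa>0$, no $J(x)$ has an eigenvalue in $(1,1+2\kappa)$.*

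*(iii) Under Assumption 2, $\mathcal E$ is finite and $1$ is not an eigenvalue of any $J(x)$.*

Call $x\in\mathcal E^+$ *unstable* if $J(x)$ has an eigenvalue greater than $1$, and *stable* otherwise. The stable points are the poles with $\Lambda^s\ge\lambda_2$.

The next lemma replaces condition (3). A token may pass near the origin, but it eventually escapes at linear speed.

**Lemma 3.2.** *For every $\rho>0$ there is $\epsilon_0>0$ with the following property. Suppose that*

$$y^{n+1}=y^n+b_n\big(\bar F(\hat y^n)+\epsilon_n\big),\tag{4}$$

*where $0<\inf b_n\le\sup b_n<\infty$ and $\limsup|\epsilon_n|\le\epsilon_0$. Then $|y^n|\asymp n$ and $\operatorname{dist}(\hat y^n,\mathcal E^+)\le\rho$ for all large $n$.*

The proofs are in Appendices C.1 and C.2.

## 4 Long-time behaviour near an equilibrium

We first record that no linear observation of a layer output ignores the current token.

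**Lemma 4.1.** *For any unit vectors $x_1,\dots,x_{i-1}$ and any $\zeta\ne0$, every level set of $x\mapsto\langle\zeta,F_i(x_1,\dots,x_{i-1},x)\rangle$ is null in the sphere.*

**Depth-dependent queries.** Assumption 2 is in force for the next two lemmas. An *equilibrium prefix* is a tuple $X^*=(x_1^*,\dots,x_i^*)$ in which each $x_j^*$, $j<i$, is a stable pole of its own limiting field, and $x_i^*\in\mathcal E^+$. There are finitely many such tuples. Fix one, and write $F_j(X^*)=R_jx_j^*$, where $R_j>0$.

Use coordinates $\xi\in\Xi:=\prod_{j\le i}(x_j^*)^\perp$, in which $x_j$ is the normalization of $x_j^*+\xi_j$. Let $\mathbf J$ be the derivative of $(\hat F_1,\dots,\hat F_i)$ at $X^*$. It is block triangular, and its diagonal blocks are the matrices of Lemma 3.1. Define

$$\nu_j(w,v)=R_j^{-1}e^{\langle w,\hat v-x_j^*\rangle}P_{x_j^*}v,\qquad\delta_j(w,v)=R_j^{-1}e^{\langle w,\hat v-x_j^*\rangle}\langle x_j^*,v\rangle.$$

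The sources up to depth $L$ affect later layers through the *memory* $H=(\bar\nu^n,\bar\delta^n)_{n\ge L}$, where

$$\bar\nu_j^n=\frac1L\sum_{m=0}^L\nu_j(w_n,v_j^m),\qquad\bar\delta_j^n=\frac1L\sum_{m=0}^L\delta_j(w_n,v_j^m)-1.\tag{5}$$

Near $X^*$, and for small $H$, recurrence (1) is exactly

$$\xi_j^n=\frac{L\bar\nu_j^n+\sum_{m=L}^{n-1}\nu_j(w_n,F_j(\xi^m))}{L(1+\bar\delta_j^n)+\sum_{m=L}^{n-1}\delta_j(w_n,F_j(\xi^m))},\qquad n\ge L.\tag{6}$$

We regard $H$ and $w=(w_n)_{n\ge L}$ as independent parameters of (6). Sequences carry the supremum norm.

**Lemma 4.2.** *Given $M$, there are $r,r',C>0$, independent of $L$, such that the following hold for $\|H\|<r'$ and $\|w\|<M+1$.*

*(i) Every solution of (6) with $\|\xi\|\le r$ tends to $0$.*

*(ii) Let $\mathbf J^\top\zeta=\beta\zeta$ with $|\zeta|=1$ and $\beta>1$. There is a function $\Theta_L(H,w)$, holomorphic on the corresponding complex balls, that vanishes whenever such a solution exists. It has the form*

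$$\Theta_L=\sum_{n\ge L}\pi_n\langle\zeta,\bar\nu^n\rangle+\widetilde\Theta_L,\qquad\|D_H\widetilde\Theta_L\|\le C\|H\|,\tag{7}$$

*where $(\pi_n)$ is a probability vector with $\sum_{n\ge L^2}\pi_n\le1/L$.*

The next lemma is the central step. It needs no regularity of the queries in depth.

**Lemma 4.3.** *Let $x_i^*$ be unstable, and fix the lengths $|u_j|>0$. Let the $w_n$ be independent random vectors with Lebesgue densities and $|w_n|\le M$. Then $(x_1^n,\dots,x_i^n)\to X^*$ holds only on a null set of initial directions and queries.*

**Shared queries.** In this case the state is finite-dimensional. A cone argument then applies, even to continua of equilibria.

**Lemma 4.4.** *Let $\mathcal K\subset\mathbb R^d$ be a compact set of zeros of a $C^1$ field $\varphi$, and let $\kappa>0$. Suppose that at each $z\in\mathcal K$ the spectrum of $D\varphi(z)$ is real, avoids $\kappa$, and meets $(\kappa,\infty)$. Let $\varphi_n\to\varphi$ in $C^1$ near $\mathcal K$. Then $\mathcal K$ has a compact neighborhood $\mathcal U$ such that, for every large $L$, only a null set of states $z^L$ remain in $\mathcal U$ forever under*

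$$z^{n+1}=z^n+\varphi_n(z^n)/(n+1).$$

Lemmas 4.1–4.4 are proved in Appendices C.3–C.6.

## 5 Two-clustering regime for the full recurrence

Given signs $s_1,\dots,s_N$, let $k_i$ and $l_i$ count the indices $j<i$ with $s_j=s_i$ and $s_j=-s_i$, respectively. A trajectory *clusters* if, for some signs and every $i$,

$$\Lambda_i:=\Lambda(k_i,l_i)\ge\lambda_2\qquad\text{and}\qquad z_i\longrightarrow R_is_ie,\quad R_i=\lambda\frac{(1+k_i)e^{2a}-l_i}{(1+k_i)e^{2a}+l_i}.\tag{8}$$

The inequality restricts the possible sign patterns. It also gives $R_i>0$, and hence $x_i\to s_ie$.

A query sequence is *$(M,c)$-admissible* if $\sup|w_n|\le M$ and at least one of the following holds:

- **(S)** $\limsup_n n|w_{n+1}-w_n|\le c$;
- **(O)** $\eta_*>0$ and $\sup_n|w_n-w_0|\le c$.

**Theorem 5.1 (Two-pole clustering with full memory).** *Consider (1) under Assumption 1.*

*(a) For every $w\in\mathbb R^d$, the trajectory with $w_n\equiv w$ clusters for Lebesgue-almost every $U$.*

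*(b) Suppose also that Assumption 2 holds. For every $M>0$ there is $c=c(V,A,N,M)>0$ with the following property. Let the $w_n$ be independent random vectors with Lebesgue densities that almost surely form an $(M,c)$-admissible sequence. Fix any positive lengths $|u_1|,\dots,|u_N|$. Then, almost surely, the trajectory clusters for almost every choice of initial directions. In particular, almost surely it clusters for Lebesgue-almost every $U$.*

*In both cases, every clustering trajectory satisfies*

$$|x_i^n-s_ie|\le n^{-\vartheta_i+o(1)},\qquad\vartheta_i=1-\frac{\lambda_2}{\min_{j\le i}\Lambda_j}.\tag{9}$$

The densities in (b) may be arbitrarily concentrated. For example, take any bounded sequence with increments $o(1/n)$, convergent or not, and perturb its $n$th term uniformly in a ball of radius $2^{-n}$. Under (3), one may instead draw all queries independently and uniformly from one small ball.

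The proof, in Appendix C.7, is a causal induction with two steps.

- Once its predecessors cluster, a token is trapped near $\mathcal E^+$ (Lemma 3.2).
- Unstable points attract only a null set (Lemma 4.4 for (a), Lemmas 4.2 and 4.3 for (b)).

The argument for (a) also treats the surrogate (Appendix C.8).

**Theorem 5.2.** *Under Assumption 1, for almost every $U$ the solution of (2) either clusters or has a token that reaches the origin in finite time. The second alternative is impossible if $\eta_*>0$.*

Finally, the restriction on the queries cannot be removed (Appendix C.9).

**Theorem 5.3 (Oscillation through memory).** *Suppose that Assumption 1 holds, $N\ge2$, $A_{22}\ge0$ and $\lambda(1-e^{-2a})>\lambda_2$. There are a bounded sequence $\bar w_n$ with $\sup_nn|\bar w_{n+1}-\bar w_n|<\infty$, a number $\epsilon>0$, and a nonempty open set of inputs with the following property. For these inputs and all queries with $\sup_n|w_n-\bar w_n|\le\epsilon$,*

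$$\limsup_n\langle x_2^n,e\rangle\ge\tfrac12,\qquad\liminf_n\langle x_2^n,e\rangle\le-\tfrac12.$$

*Remark 5.4.* Theorem 5.2 contains Theorem 5.1 of Anonymous (2026), where the formula for $R_i$ was found. The example in that paper has $N=d=2$, $V=\mathrm{diag}(2,1)$ and $Q^\top K=10I$. It satisfies (3), Assumption 2 and the hypotheses of Theorem 5.3. Adding small, rapidly decaying independent noise to $\bar w$ shows that $c$ must be small in both (S) and (O), even for these matrices.

## 6 Conclusion

Two-pole clustering holds for the Attention Residual recurrence with content-derived keys. It persists without common reweighting when the queries move slowly in logarithmic depth, and it can fail when they move at a large bounded speed on that scale.

**Limitation.** We treat one head with fixed block-diagonal scores and no feed-forward layers. Theorem 5.1(b) covers almost every admissible query sequence, not every one, and its constant $c$ is not explicit.

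**Future work.** We do not know whether exceptional admissible sequences exist, or what the critical value of $c$ is.

# APPENDIX

## A Additional Background

### A.1 Chain recurrence

Let $\Phi_t$ be a flow on a compact metric space. A point $p$ is *chain recurrent* if for all $\epsilon,T>0$ there are points $p=p_0,\dots,p_k=p$, $k\ge1$, and times $t_j\ge T$ with $\operatorname{dist}(\Phi_{t_j}p_j,p_{j+1})<\epsilon$.

We use the following theorem (Conley, 1978, Chapter II). Let $M_1,\dots,M_k$ be disjoint compact invariant sets. Suppose that every orbit outside their union has its $\alpha$-limit set in some $M_j$ and its $\omega$-limit set in some $M_{j'}$ with $j'>j$. Then every chain recurrent point lies in $\bigcup_jM_j$.

### A.2 Analytic maps

A nonzero real-analytic function on a connected manifold has a null zero set. A bounded map into $\ell^\infty$ with holomorphic coordinates is holomorphic.

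Let $y:\mathbb R\to\mathbb R^d$ be analytic and not identically zero. Factoring out a power of $t-t_0$ at each zero $t_0$ shows that the line $\mathbb Ry(t)$ extends analytically to all $t$. Lifting it to the sphere gives an analytic unit curve that equals $\pm\hat y(t)$ wherever $y(t)\ne0$. We choose the lift that equals $\hat y(t)$ for small $t>0$ and call it the *analytic direction* of $y$. For $y\equiv0$ we use the constant $e$.

### A.3 Null sets and flows

Let $\Phi_t$ be a flow of affine bijections of $\mathbb R^k$, and let $\mathcal T$ be Borel. For almost every $w\in\mathcal T$, the set $\{t\in(0,\epsilon):\Phi_tw\in\mathcal T\}$ has positive measure for every $\epsilon>0$.

Indeed, let $S\subset\mathcal T$ be the Borel set where this fails. By the Lebesgue density theorem, $\{t:\Phi_tw\in S\}$ is null for every $w$. By Tonelli's theorem, $\Phi_{-t}S$ is null for some $t$, so $S$ is null.

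## B Related Work

**Token dynamics.** Causal induction with frozen predecessors is used by Karagodin et al. (2024), Nguyen et al. (2026) and Anonymous (2026). The last two derive the scalar equilibrium equation of Appendix C.1. The sign computation (10) extends the two-token computation of Yi (2026). Altafini (2026) studies discrete layers with full attention and additive residuals. None of these works proves clustering for (1).

**Unstable equilibria.** Locating limit sets by chain recurrence is standard in stochastic approximation (Benaïm, 1999). Lemma 4.4 is a variant of the cone arguments of Zgliczyński (2009), Muşat & Boumal (2026) and Anonymous (2026). Lemma 4.2 adapts the Lyapunov–Perron method. The avoidance theorem of Pemantle (1990) needs a lower bound on the noise, while Qiu et al. (2026) use invertible finite-dimensional updates. Neither property is available in Lemma 4.3.

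## C Proofs of Theorems and Lemmas

### C.1 Proof of Lemma 3.1

Let $\omega\perp e$ be a unit eigenvector of $V$ with eigenvalue $\mu$. Put $b=\langle\omega,B\omega\rangle$ and

$$G_\omega(q)=(\lambda-\mu)q+\lambda h(q)e^{-b-(a-b)q^2}.$$

The second term is $g(qe+\sqrt{1-q^2}\,\omega)$, and at a root it equals $-(\lambda-\mu)q$. Since $h'\ge a|h|$ and $2(a-b)>-(a+1)$, every root in $[-1,1]$ satisfies

$$G_\omega'(q)\ge(\lambda-\mu)\big[1+a|q|+2(a-b)q^2\big]>0.\tag{10}$$

Hence there is at most one root in $[-1,1]$. Note also that $G_\omega(s)=s(\Lambda^s-\mu)$ for $s=\pm1$.

**Equilibria.** Define the *level* $\ell(x)=\langle x,Vx\rangle+g(x)q$, so that $\ell(se)=\Lambda^s$. The field $f/\alpha$ has the same orbits as $f$. Away from the poles, with $\omega=\hat x_\perp$, its flow is

$$x_\perp'=(V-\ell(x))x_\perp,\qquad q'=(1-q^2)\big[(\lambda-\langle\omega,V\omega\rangle)q+g(x)\big].\tag{11}$$

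Thus a nonpolar point is an equilibrium exactly when $\omega$ is an eigenvector and $G_\omega(q)=0$. Its level is then $\mu>0$, so it lies in $\mathcal E^+$. If such points of level $\mu$ accumulated at $se$, then $\Lambda^s=\mu$, and $G_\omega$ would have two roots. So they form a compact set $\mathcal M$.

**Other orbits.** On a nonstationary orbit, $\omega(t)$ is the normalization of $e^{tV}\omega(0)$. As $t\to\pm\infty$ it tends to eigenvectors $\omega_\pm$ with eigenvalues $\mu_-\le\mu_+$. Equality holds only if $\omega$ is constant.

The right side of the equation for $q$ tends uniformly to $(1-q^2)G_{\omega_\pm}(q)$, which has at most three zeros. Any other value can be crossed in only one direction when $|t|$ is large. So $q$ converges, necessarily to a zero, and the orbit has limits $x_\pm\in\mathcal E$.

Since $|x_\perp|\le1$ and $(\log|x_\perp|)'=\langle\omega,V\omega\rangle-\ell(x)$, we have

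$$\ell(x_-)\le\mu_-\le\mu_+\le\ell(x_+).$$

If all four numbers were equal, $\omega$ would be constant and $q$ strictly monotone. Both limits of $q$ would then be roots of $G_\omega$, which is impossible. So $\ell(x_-)<\ell(x_+)$. The level takes finitely many values on $\mathcal E$, and Appendix A.1, applied to its level sets in $\mathcal E$, proves (i).

**Spectrum.** For $x\in\mathcal E^+$ and $\xi\perp x$,

$$J(x)\xi=\ell(x)^{-1}P_x\big(V\xi+(Dg(x)\xi)e\big).$$

This gives the formula at the poles. On $\mathcal M$, the vector $P_xe$ is an eigenvector. The linearization of $f/\alpha$ is $\mu(J-I)$, so by (11) its eigenvalue is $1+(1-q^2)G_\omega'(q)/\mu$. By (10) and compactness, this exceeds $1$ uniformly on $\mathcal M$. On the quotient by $P_xe$, the map $J$ acts as $V/\mu$ on $\{e,\omega\}^\perp$, and these eigenvalues belong to a finite set. This proves (ii).

Under Assumption 2 there are finitely many $\omega$, and none of the listed eigenvalues is $1$. □

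### C.2 Proof of Lemma 3.2

**Escape.** Both $\Lambda^\pm$ are nonzero, and their sum is positive because $a\ge0$. So $\Sigma=\{s:\Lambda^s>0\}$ is nonempty. For $0<\epsilon<1$ define

$$\psi(y)=|y_\perp|+\epsilon\max_{s\in\Sigma}s\langle y,e\rangle.$$

Given a unit vector $x$, choose a maximizing $s$ and put $p=x_\perp/|x_\perp|+\epsilon se$, omitting the first term at the poles. Then $\psi\ge\langle p,\cdot\rangle$, with equality on the closed ray through $x$. Moreover,

$$\langle p,\bar F(x)\rangle\ge\lambda_d(\min\alpha)|x_\perp|+\epsilon s\langle e,\bar F(x)\rangle.$$

Near a pole $s'e$ we have $s=s'$ if $\Lambda^{s'}>0$, and $s=-s'$ otherwise. In both cases the last term is bounded below there by a positive multiple of $\epsilon$. Away from the poles, the first term dominates if $\epsilon$ is small. So there is $\theta>0$ such that

$$\psi\big(y+t(\bar F(\hat y)+v)\big)\ge\psi(y)+t(\theta-2|v|)\qquad(y,v\in\mathbb R^d,\ t\ge0).\tag{12}$$

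Since $\psi(y)\le2|y|$ and the increments in (4) are bounded, $\epsilon_0<\theta/2$ gives $|y^n|\asymp n$.

**Trapping.** With $\tau_n=b_n/|y^n|\asymp1/n$,

$$\hat y^{n+1}=\hat y^n+\tau_n\big(f(\hat y^n)+O(|\epsilon_n|+\tau_n)\big).\tag{13}$$

Suppose that for every large $k$ some sequence with $\limsup|\epsilon_n|\le1/k$ has a directional limit point $p_k$ with $\operatorname{dist}(p_k,\mathcal E)\ge\rho$. We may assume $p_k\to p$. Fix $T$ and measure time by $\sum\tau_n$. Take two late visits of the $k$th sequence near $p_k$, more than $T$ apart, and cut the intervening segment into pieces of duration between $T$ and $3T$. By (13) and Grönwall's inequality, each piece follows an orbit of $f$ with error $O_T(1/k)$. Thus $p$ is chain recurrent, contrary to Lemma 3.1.

So for small $\epsilon_0$, the sequence $\hat y^n$ eventually stays within $\rho$ of $\mathcal E$. We may take $\rho$ small. Since the steps tend to zero, a sequence that comes within $\rho$ of a pole with $\Lambda^s<0$ infinitely often eventually stays there. Then

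$$|y^{n+1}|-|y^n|=b_n\langle\hat y^n,\bar F(\hat y^n)+\epsilon_n\rangle+o(1)$$

is eventually negative if $\epsilon_0$ is small. This contradicts $|y^n|\asymp n$. □

### C.3 Proof of Lemma 4.1

The function is analytic, so it suffices to show that it is not equal to a constant $c_0$. Let $x(t)$ be a rational parametrization of a great circle through the direction of $V\zeta$. Constancy would give

$$\big(\langle V\zeta,x(t)\rangle-c_0\big)e^{\langle x(t),Ax(t)\rangle}+\sum_{j<i}\big(\langle V\zeta,x_j\rangle-c_0\big)e^{\langle x(t),Ax_j\rangle}=0.$$

Merge terms whose exponents differ by constants. The first coefficient is nonconstant and the others are constant, so it survives. We obtain a nonempty relation $\sum c_ke^{r_k}=0$ with nonzero rational $c_k$ and rational $r_k$ whose pairwise differences are nonconstant.

Take a shortest relation of this kind. It has at least two terms. Divide by one term and differentiate. No other term disappears: for nonconstant rational $r$, the function $e^r$ has an essential singularity on the Riemann sphere and so is not rational. This produces a shorter relation, a contradiction. □

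### C.4 Proof of Lemma 4.2

The functions $\nu_j(w,F_j(\xi))$ and $\delta_j(w,F_j(\xi))$ extend holomorphically to complex $w$ and small complex $\xi$. Uniformly for $|w|<M+1$, they equal $(\mathbf J\xi)_j+O(|\xi|^2)$ and $1+O(|\xi|)$. Dividing the numerator and denominator of (6) by $n$ gives

$$\xi^n=\frac1n\sum_{m=L}^{n-1}\mathbf J\xi^m+\phi^n,\qquad\phi^n=\frac Ln\bar\nu^n+\mathcal N^n(\xi,H,w).\tag{14}$$

On a ball independent of $L$, the map $\mathcal N$ is holomorphic into $\ell^\infty$ and satisfies $\|\mathcal N\|\le C(\|\xi\|+\|H\|)^2$. If $\xi^n\to0$, the numerator of (6) is $o(n)$, and so $\phi^n\to0$.

**The linear problem.** Split $\Xi=\Xi^s\oplus\Xi^u$ according to the eigenvalues of $\mathbf J$ in $(0,1)$ and $(1,\infty)$, and complexify. For an arbitrary bounded sequence $\phi$, we seek a bounded $\xi$ and a vector $\theta\in\Xi^u$ with

$$\xi^n=\frac1n\sum_{m=L}^{n-1}\mathbf J\xi^m+\phi^n-\frac Ln\theta.\tag{15}$$

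For $\chi=\xi-\phi$, this is equivalent to

$$\chi^L=-\theta,\qquad\chi^{n+1}=\frac{n+\mathbf J}{n+1}\chi^n+\frac{\mathbf J\phi^n}{n+1}.$$

Choose adapted inner products and $\kappa_1>0$ such that $\|\mathbf J\|\le1-\kappa_1$ on $\Xi^s$ and $\operatorname{Re}\langle\mathbf J\chi,\chi\rangle\ge(1+\kappa_1)|\chi|^2$ on $\Xi^u$.

The stable component starts at zero and obeys

$$|\chi_s^{n+1}|\le\Big(1-\frac{\kappa_1}{n+1}\Big)|\chi_s^n|+\frac{|\phi_s^n|}{n+1}.$$

On $\Xi^u$, the homogeneous step expands by at least $1+\kappa_1/(n+1)$. So there is exactly one bounded solution, obtained by backward summation, and

$$|\chi_u^n|\le\sum_{m\ge n}\frac{\|\mathbf J\||\phi_u^m|}{m+1}\prod_{k=n}^m\Big(1+\frac{\kappa_1}{k+1}\Big)^{-1}\le\frac{\|\mathbf J\|}{\kappa_1}\sup_{m\ge n}|\phi_u^m|.$$

Hence (15) has a unique solution $(\xi,\theta)$. It is linear in $\phi$ and bounded by $C\|\phi\|$ uniformly in $L$, and $\xi^n\to0$ if $\phi^n\to0$. Pairing the recurrence with $\zeta$ in the original inner product and summing backward gives

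$$\langle\zeta,\theta\rangle=\sum_{n\ge L}\pi_n\frac nL\langle\zeta,\phi^n\rangle,\qquad\pi_n=\frac\beta{n+\beta}\prod_{m=L}^{n-1}\frac m{m+\beta}.\tag{16}$$

The weights telescope: $\sum_{n\ge k}\pi_n=\prod_{m=L}^{k-1}\frac m{m+\beta}\le L/k$, with equality at $k=L$.

**The nonlinear problem.** Insert $\phi=\phi(\xi,H,w)$ from (14) into the solution operator of (15). By Cauchy's estimates, the resulting map contracts the ball $\|\xi\|\le r$ into itself, once $r$ and then $r'$ are small. Its fixed point is holomorphic in $(H,w)$, as a uniform limit of iterates, and has norm $O(\|H\|)$. It tends to zero, because the map preserves the closed set of sequences tending to zero.

A solution of (6) with $\|\xi\|\le r$ solves (15) with $\theta=0$. It therefore equals the fixed point, which proves (i).

For (ii), let $\Theta_L=\langle\zeta,\theta\rangle$ at the fixed point. By (16), $\widetilde\Theta_L=O(\|H\|^2)$. After halving $r'$, Cauchy's estimate gives (7). □

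### C.5 Proof of Lemma 4.3

Choose a unit vector $\zeta=(\zeta_1,\dots,\zeta_i)\in\Xi$ with $\mathbf J^\top\zeta=\beta\zeta$ and $\beta>1$. The predecessor block of $\mathbf J$ has spectrum in $(0,1)$, so $\zeta_i\ne0$. Put

$$\Psi(X)=\sum_{j\le i}R_j^{-1}\langle\zeta_j,F_j(X)\rangle.$$

**Step 1: A null set of directions.** For $j<i$, let $K_j=\{\hat v_j^m:m\ge0\}\cup\{x_j^*\}$. These countable sets do not depend on $u_i$. Call $\hat u_i$ *exceptional* if either of the following holds:

- it is orthogonal to the difference of two distinct elements of some $K_j$;
- $\Psi(x_1,\dots,x_{i-1},\pm\hat u_i)=0$ for some sign and some $x_j\in K_j\cup(-K_j)$.

Only the last summand of $\Psi$ depends on its last argument. By Lemma 4.1, the exceptional directions form a null set for any fixed predecessors and queries. The condition is Borel in all the data, so it is jointly null. It remains to fix $U$ and show that, for almost every $w$, convergence to $X^*$ forces $\hat u_i$ to be exceptional.

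**Step 2: Two deformations of the queries.** For $L\ge2$, let $\mathcal T_L$ be the set of query sequences whose trajectory has $|\xi^n|\le r$ for all $n\ge L$. For $\iota\in\{0,1\}$, let $\Phi_t^{L,\iota}$ be the flow

$$w_{L-1}\mapsto w_{L-1}+\iota t\hat u_i,\qquad w_n\mapsto e^{-t}w_n\quad(L\le n<L^2),$$

which fixes all other queries. Condition on those other queries and apply Appendix A.3. For almost every $w$, simultaneously for all $L$ and $\iota$, the following holds: if $w\in\mathcal T_L$, then $\Phi_t^{L,\iota}w\in\mathcal T_L$ for a set of $t$ of positive measure in every interval $(0,\epsilon)$.

Fix such a $w$. Suppose that its trajectory converges to $X^*$ and that $\hat u_i$ is not exceptional. Then $w\in\mathcal T_L$ for all large $L$.

**Step 3: Analytic continuation.** Both flows produce the same queries $w(t)=(w_n(t))_{n\ge L}$, of norm at most $M$ for $t\ge0$. The flow with $\iota=0$ changes no source up to depth $L$. Let $H^0(t)$ be its memory (5).

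Among those sources, the flow with $\iota=1$ changes only the $v_j^L$. Let $\tilde x_j(t)$ be the analytic direction of $Y_j^{L-1}(w_{L-1}+t\hat u_i)$. Put $\tilde v_j(t)=F_j(\tilde X(t))$, and let $\tilde k_j(t)$ be the analytic direction of $\tilde v_j(t)$. Define $H^1(t)$ by (5) with queries $w(t)$, using the value $\tilde v_j(t)$ and the key $\tilde k_j(t)$ for source $L$. For small $t>0$, this is the true memory for $\Phi_t^{L,1}w$.

The curves $w(t)$, $H^0(t)$ and $H^1(t)$ are analytic in $\ell^\infty$, because the queries are uniformly bounded. Since $v_j^m\to R_jx_j^*$ and $|\tilde v_j|\le\lambda$, as $L\to\infty$ we have

$$\sup_{t\ge0}\|H^0(t)\|=o(1),\qquad\sup_{t\ge0}\|H^1(t)-H^0(t)\|=O(1/L).\tag{17}$$

So for large $L$, the functions $\Theta_L(H^\iota(t),w(t))$ are analytic on the whole of $(0,\infty)$. By Step 2 and Lemma 4.2, each vanishes on a set of positive measure. Both therefore vanish identically.

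Subtract the two identities and multiply by $L$. By (7) and (17), the remainder $\widetilde\Theta_L$ contributes $o(1)$. So does the original source, since $P_{x_j^*}v_j^L\to0$. We obtain

$$\sum_{n\ge L}\pi_n\sum_{j\le i}R_j^{-1}e^{\langle w_n(t),\,\tilde k_j(t)-x_j^*\rangle}\langle\zeta_j,F_j(\tilde X(t))\rangle=o(1)\tag{18}$$

as $L\to\infty$, uniformly in $t>0$.

**Step 4: Reading the embedding again.** Fix $L$ and let $t\to\infty$. The sum $Y_j^{L-1}(w_{L-1}+t\hat u_i)$ is dominated by the nonzero sources whose keys have the largest inner product with $\hat u_i$. For $j=i$, that key is $\hat u_i$ itself. For $j<i$, it is a single element of $K_j$, because $\hat u_i$ is not exceptional. Sources with the same key cannot cancel. Hence $\tilde X(t)$ tends to a point

$$\tilde X^{L}\in\mathcal C:=\prod_{j<i}\big(K_j\cup(-K_j)\big)\times\{\pm\hat u_i\}.$$

Also, $w_n(t)\to0$ for $L\le n<L^2$, and the other indices carry weight at most $1/L$. Thus (18) gives $\Psi(\tilde X^L)\to0$ as $L\to\infty$.

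Each $K_j$ is a convergent sequence together with its limit, so $\mathcal C$ is compact. Therefore $\Psi$ has a zero in $\mathcal C$. This makes $\hat u_i$ exceptional, a contradiction. □

### C.6 Proof of Lemma 4.4

At $z\in\mathcal K$, the matrix $D\varphi(z)-\kappa$ is hyperbolic. Taking quadratic Lyapunov forms of opposite signs on its two spectral subspaces gives a symmetric matrix $S$ with

$$\langle\Delta,S(D\varphi(z)-\kappa)\Delta\rangle>|\Delta|^2\qquad(\Delta\ne0).$$

This condition is open in $z$ and convex in $S$. A partition of unity gives a smooth solution $S(z)$ near $\mathcal K$. Testing on an eigenvector with eigenvalue above $\kappa$ shows that $S(z)$ has a positive direction on $\mathcal K$, and hence near $\mathcal K$.

Choose $\rho$ small and then $\epsilon\ll\rho$. Choose $\mathcal U$ within distance $\rho$ of $\mathcal K$, and $L$ large, so that for $n\ge L$ we have $|\varphi_n|\le\epsilon$ on $\mathcal U$ and $\|D\varphi_n-D\varphi\|\le\epsilon$ within distance $2\rho$ of $\mathcal K$.

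Let $z^n$ and $z^n+\Delta_n$ be two orbits that remain in $\mathcal U$, and put $Q_n=\langle\Delta_n,S(z^n)\Delta_n\rangle$. If $|\Delta_n|\le\rho$, then

$$2\kappa Q_n+|\Delta_n|^2\le(n+1)(Q_{n+1}-Q_n)\le C\epsilon|\Delta_n|,$$

with $C$ independent of $\epsilon$. Both bounds use $\|S(z^{n+1})-S(z^n)\|=O(\epsilon/n)$. For the lower one, $(n+1)(\Delta_{n+1}-\Delta_n)$ differs from $D\varphi(z^n)\Delta_n$ by a small multiple of $|\Delta_n|$. For the upper one, the same vector has length at most $2\epsilon$, and $|\Delta_{n+1}|\le2|\Delta_n|$.

If moreover $Q_n>0$, these bounds give $|\Delta_n|\le C\epsilon$. Hence

$$|\Delta_{n+1}|\le(C+2)\epsilon\le\rho,\qquad Q_{n+1}\ge\Big(1+\frac{2\kappa}{n+1}\Big)Q_n.$$

Iterating would make $Q_n$ unbounded, which is impossible.

So each point $z$ of the closed set of trapped states is the vertex of a truncated open cone $\{z+\Delta:|\Delta|<\rho,\ \langle\Delta,S(z)\Delta\rangle>0\}$ that misses this set. The set has no density points and is null. □

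### C.7 Proof of Theorem 5.1

We show by induction on $i$ that, outside a null set, $x_i^n$ tends to a stable pole of its limiting field. All events involved are Borel, and tokens $j<i$ do not depend on $u_i$. Assume that they converge to stable poles. Then $F_i(x_{<i}^n,\cdot)\to\bar F$ in $C^1$.

**Part (a).** Fix the predecessors and put $y^n=Y_i^n(w)$. Then

$$y^{n+1}=y^n+\Gamma_n(\hat y^n),\qquad\Gamma_n(x)=e^{\langle w,\hat F\rangle}F,\quad F=F_i(x_{<i}^n,x).\tag{19}$$

This has the form (4) with $\epsilon_n\to0$. By Lemma 3.2 and (13), $x_i^n$ either converges to a stable pole or approaches the compact set $\mathcal E^u$ of unstable points. Consider the second case.

Near $\mathcal E^u$ we have $\bar F\neq0$, so $\Gamma_n$ converges in $C^1$ to the analogous map $\Gamma$ built from $\bar F$. Put $r_n=\langle x_i^n,\Gamma(x_i^n)\rangle$. By (13), $r_{n+1}-r_n=o(1/n)$. Also $|y^{n+1}|-|y^n|=r_n+o(1)$. So $|y^n|-nr_n$ has increments $o(1)$, and $y^n/n$ approaches $\mathcal K=\Gamma(\mathcal E^u)$.

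The sequence $y^n/n$ obeys the recurrence of Lemma 4.4 with $\varphi_n(z)=\Gamma_n(\hat z)-z$. On $\mathcal K$, the derivative of the limiting field is block triangular, with radial block $-1$ and tangential block $J-I$. Lemmas 3.1 and 4.4 therefore give null sets $\mathcal Z_L$, independent of $u_i$, such that $y^L\in\mathcal Z_L$ for some $L$.

It remains to pull these sets back. By Lemma 4.1, the step (19) is smooth outside a closed null cone. Along each remaining ray, its Jacobian determinant is a polynomial in $1/|y|$ with constant term $1$. So the step is a local diffeomorphism almost everywhere, and preimages of null sets are null. Finally, $u_i\mapsto y^0=e^{\langle w,\hat u_i\rangle}u_i$ is a diffeomorphism of $\mathbb R^d\setminus\{0\}$. The second case thus occurs for a null set of $u_i$. Tonelli's theorem completes the induction step.

**Part (b).** We first put the dynamics in the form (4).

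Under (S), take $y^n=Y_i^n(w_n)$ and $b_n=e^{\langle w_{n+1},\hat v_i^{n+1}\rangle}$. Then

$$|y^{n+1}-y^n-b_nv_i^{n+1}|\le e^M(|u_i|+n\lambda)\,|w_{n+1}-w_n|.$$

So (4) holds with $\limsup|\epsilon_n|\le c\lambda e^{2M}$.

Under (O), take $y^n=Y_i^n(w_0)$ and $S_n=\sum_{m\le n}e^{\langle w_0,\hat v_i^m\rangle}|v_i^m|$. We claim that $|y^n|\ge\eta_*S_n/(2\lambda)$, which is true at $n=0$. If it holds at $n$, then $|Y_i^n(w_n)-y^n|\le(e^c-1)S_n$ gives

$$|x_i^n-\hat y^n|\le4\lambda(e^c-1)/\eta_*.$$

For small $c$, it follows that $\langle\hat y^n,v_i^{n+1}\rangle\ge\eta_*/2\ge\eta_*|v_i^{n+1}|/(2\lambda)$. This proves the claim at $n+1$. So (4) holds with $\limsup|\epsilon_n|=O(c)$, and $|x_i^n-\hat y^n|=O(c)$.

In both cases, Lemma 3.2 and the finiteness of $\mathcal E^+$ give the following. For each small $\rho$ and all sufficiently small $c$, the prefix eventually stays within $2\rho$ of a single equilibrium prefix $X^*$. Its memory then satisfies $\limsup_L\|H\|\le C\rho$, with $C$ independent of $U$. For small $\rho$, Lemma 4.2(i) shows that the prefix converges to $X^*$.

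There are finitely many equilibrium prefixes, so $\rho$ and then $c$ can be chosen in terms of $V,A,N,M$ alone. Lemma 4.3 excludes an unstable $x_i^*$ outside a null set, which completes the induction. Integrating over the lengths gives the assertion for almost every $U$.

**Lengths and rate.** Stability gives $\Lambda_i\ge\lambda_2$, and continuity gives $v_i^n\to R_is_ie$. Every depth weight at layer $n$ is at most $e^{2M}/(n+1)$, where $M$ bounds the queries. Hence $z_i^n$ has the same limit, proving (8).

Put $t_i^n=|(x_i^n)_\perp|$ and $T_i^n=1+\sum_{m<n}t_i^m$. The keys converge, so the weight of source $m$ at layer $n$ is at most $(1+\epsilon)/n$ when $m$ and $n$ are large. Moreover,

$$|(v_i^{m+1})_\perp|\le\lambda_2\sum_{j\le i}p_{ij}t_j^m,\qquad p_{ii}\to R_i/\Lambda_i.$$

Therefore, for every $\epsilon>0$ and all large $n$,

$$n(T_i^{n+1}-T_i^n)=nt_i^n\le\Big(\frac{\lambda_2}{\Lambda_i}+\epsilon\Big)T_i^n+C_\epsilon\Big(1+\sum_{j<i}T_j^n\Big).$$

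The discrete Grönwall inequality and induction on $i$ give $T_i^n\le n^{1-\vartheta_i+o(1)}$. Substituting this on the right proves (9). □

### C.8 Proof of Theorem 5.2

The radii satisfy $\frac d{dt}|z_i|=\gamma_i(\langle x_i,F_i\rangle-|z_i|)$. So solutions are bounded, and they are global unless a token reaches zero. If $\eta_*>0$, then $|z_i|\ge\min(|u_i|,\eta_*)$, and every solution is global.

Fix global clustering predecessors, and consider the $u_i$ for which token $i$ is global. Put $\sigma=\exp\int_0^t\gamma_i$ and $y=\sigma z_i$. Then

$$\frac{dy}{d\sigma}=F_i(x_{<i},\hat y)=\bar F(\hat y)+o(1).$$

By (12), the Lipschitz function $\psi(y(\sigma))$ has derivative at least $\theta-o(1)$ almost everywhere. Hence $|y|\asymp\sigma$, and the samples $y^n=y(n)$ satisfy (4) with $b_n=1$ and $\epsilon_n\to0$.

For the solution with $y(n)=nz$, set $\varphi_n(z)=y(n+1)-(n+1)z$. For $n\le\sigma\le n+1$, the map $z\mapsto y(\sigma)/n$ is within $O(1/n)$ of the identity in $C^1$, on compact sets avoiding $0$. So $\varphi_n(z)\to\bar F(\hat z)-z$ in $C^1$ on such sets.

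The proof of Theorem 5.1(a) now applies with $\Gamma=\bar F$. Null sets pull back because finite-time solution maps are diffeomorphisms of their open domains onto their images. Finally, $dy/d\sigma\to R_is_ie$ gives $z_i=y/\sigma\to R_is_ie$. □

### C.9 Proof of Theorem 5.3

Only the first two tokens matter. Put $x(\theta)=e_1\cos\theta+e_2\sin\theta$ and

$$\tau(\phi,\theta)=\big\langle x'(\theta),F_2(x(\phi),x(\theta))\big\rangle.$$

Take $n_+=1$ and $n_-=0$. Then $G_{e_2}(-1)<0<G_{e_2}(0)$. By (10) and (11), there is $\theta_0\in(\pi/2,\pi)$ such that $\tau(0,\cdot)$ is negative on $(0,\theta_0)$ and positive on $(\theta_0,\pi)$. Direct differentiation shows that $\partial_\phi\tau(0,\theta_0)$ is a positive multiple of

$$\lambda_2\cos\theta_0-\lambda A_{22}\sin^2\theta_0<0.\tag{20}$$

**Step 1: Retrieval.** Let $C_\pm(\rho)$ be the open convex cone of vectors at angle less than $\rho$ from $\pm e$. Both $J(\pm e)$ have norm less than $1$. So for small $\rho<\min(\pi/3,\pi-\theta_0)$ there are $\rho'\in(0,\rho)$ and $\rho_1,c_0>0$ such that, for unit vectors,

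$$x_1\in C_+(\rho_1),\ x_2\in C_\pm(\rho)\quad\Longrightarrow\quad F_2\in C_\pm(\rho'),\ |F_2|>c_0.$$

Call a source with the two properties on the right *$\pm$-good*. The cone $C_+(\rho_1)$ is invariant under $V$, so token 1 never leaves it, whatever the queries.

Suppose that $|u_2|\le2$, that a fraction at least $p$ of $v_2^0,\dots,v_2^n$ is $\pm$-good, and that $|w_n\mp Te|\le1$. Fix $\rho''\in(\rho',\rho)$. The sources in $C_\pm(\rho'')$ contribute to $Y_2^n(w_n)$ a vector in that cone of length at least $c_1p(n+1)e^{T\cos\rho'}$. The others contribute at most $C(n+1)e^{T\cos\rho''}$. Hence there is $T(p)$, independent of $n$, such that for $T\ge T(p)$ we have $x_2^n\in C_\pm(\rho)$, and $v_2^{n+1}$ is $\pm$-good.

**Step 2: One good source of each sign.** Choose $\phi_0\in(0,\rho_1)$ small. For $|\phi|\le\phi_0$ and $\theta\in[\rho,\pi-\rho]$, the output $F_2$ lies in the open upper half of the $(e_1,e_2)$-plane. Its angle minus $\theta$ then has the sign of $\tau$. By (20) and compactness, after decreasing $\phi_0$ there is $\theta_1\in(\rho,\theta_0)$ with $\tau(-\phi_0,\cdot)>0$ on $[\theta_1,\pi-\rho]$.

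Take $u_1=x(-\phi_0)$ and $u_2=x(\theta_1)$. For the moment use hard queries $\pm\infty e$, under which each token reads the direction of its source closest in angle to $\pm e$.

First apply $-\infty e$ repeatedly. Token 1 always reads $u_1$. The angle read by token 2 increases by at least a fixed amount while it lies in $[\theta_1,\pi-\rho]$. So token 2 enters $C_-(\rho)$ and produces a $-$-good source.

Then apply $+\infty e$ repeatedly. Token 1 performs power iteration and tends to $e$. Token 2 reads an angle at most $\theta_1$. Once token 1 is close to $e$, this angle decreases by at least a fixed amount while it lies in $[\rho,\theta_1]$. So token 2 produces a $+$-good source, say at depth $n_0$.

In these finitely many layers, the selected directions are unique and all outputs are nonzero. By induction on the layer, the trajectory with queries $\pm T'e$ converges to this one as $T'\to\infty$. Fix a large $T'$ and use these queries as $\bar w_n$ for $n<n_0$. Goodness is an open condition, so it persists under small changes of the inputs and of these queries.

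**Step 3: Permanent alternation.** Let $n_k=2^kn_0$, $p=1/(32n_0)$ and $T=T(p)$. On the block $[n_k,n_{k+1})$, set $\bar w_n=Te$ if $k\equiv0\pmod4$ and $\bar w_n=-Te$ if $k\equiv2\pmod4$. Interpolate linearly on the odd blocks. Then $n|\bar w_{n+1}-\bar w_n|\le4T$ for $n\ge n_0$.

On blocks $0$ and $2$, the sources from Step 2 supply the fraction $p$. On an even block $k\ge4$, block $k-4$ has by induction supplied $n_{k-4}$ good sources of the required sign, among at most $32n_{k-4}$ sources.

Step 1 therefore applies throughout every even block, for all queries uniformly close to $\bar w$. Thus $x_2^n$ lies in each of $C_+(\rho)$ and $C_-(\rho)$ infinitely often. □
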